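# A SHORT PROOF OF CONVERGENCE OF ASYNCHRONOUS GRADIENT ALGORITHMS FOR A CLASS OF CONVEX NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the dual of a network flow problem with one destination, nonnegative inputs, and strongly convex arc costs minimized at zero flow. Under regular feasibility, El Baz proved that totally asynchronous gradient algorithms with a prescribed constant stepsize converge to the least nonnegative optimal price vector, provided they start between zero and that vector. We give a short direct proof of this theorem. At the lower limit of the iterates, every partial derivative of the dual functional is nonnegative. These derivatives add up to zero, so the lower limit is optimal, and convergence follows at once.

**Key words.** asynchronous iterations, convex network flows, dual gradient methods, isotone mappings, conservation of flow.

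## 1. INTRODUCTION

In a totally asynchronous iteration, each processor updates its own component from values which may be out of date by an unbounded amount. Iterations with delays were analysed in [7] for linear systems and in [2] for contracting mappings. For isotone mappings and M-functions, see [3], [9], and [14]. The usual proofs divide time into stages and show that each stage brings the iterates into a smaller box. This principle is the Asynchronous Convergence Theorem of Bertsekas and Tsitsiklis (see [5, p. 431], and [11] for a survey). For the dual of a convex network flow problem, totally asynchronous relaxation is treated in [4], bounded delays in [17], and flexible communication in [12].

The subject of this paper is the convergence theorem of El Baz for asynchronous gradient algorithms [10, Theorem 3.2]. Its proof in [10] is the closest earlier work, and we know of no simpler published proof. Besides the isotonicity of the gradient mapping, that proof has three parts. First, the least nonnegative optimal price vector $p^*$ is obtained from a study of the optimal flow and of complementary slackness. Second, an induction shows that the synchronous iteration increases to $p^*$. Third, the synchronous iterates define nested boxes to which the Asynchronous Convergence Theorem is applied. The proof of that theorem is a further induction over the stages.

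Under the same hypotheses, we replace these three parts by a truncation and one argument about the lower limit of the iterates. This argument rests on the fact that the flow imbalances at the nodes add up to zero. It gives the existence of $p^*$ and the convergence together. It needs no comparison sequence, no nested boxes, and no general theorem on fixed points or asynchronous iterations.

Several ingredients are borrowed. The isotonicity estimate is [10, Theorem 2.2], and we prove it again. Bounding isotone iterates by every fixed point above the starting point is standard (see for example [13]). Truncation to the positive part is a classical device of potential theory (see [6]). Passing to lower and upper limits in a monotone scheme is the method of Barles and Souganidis [1] for partial differential equations. Turning inequalities into equalities by summation is familiar from Walras' law in economics, and mappings which preserve both order and sums are studied in [8]. Our contribution is the combination of these ideas into a direct proof.

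Section 2 states the problem and establishes two elementary properties. The convergence proof is in Section 3, and Section 4 concludes.

## 2. THE NETWORK FLOW PROBLEM AND ITS DUAL

Consider a directed graph with nodes $N=\{1,\dots,n\}$, a nonempty set of arcs $A\subset N\times N$, and a destination $d\in N$. The inputs satisfy $b_i\ge 0$ for $i\ne d$, and $\sum_{i\in N}b_i=0$. Given costs $c_{ij}:R\to(-\infty,+\infty]$, the primal problem is

$$\min\sum_{(i,j)\in A}c_{ij}(f_{ij})\quad\text{subject to}\quad\sum_{(i,j)\in A}f_{ij}-\sum_{(m,i)\in A}f_{mi}=b_i,\quad\forall i\in N. \tag{1}$$

The assumptions are those of [10, Section 2], written in terms of the subdifferential $\partial c_{ij}$:

(a) each $c_{ij}$ is strictly convex and lower semicontinuous;

(b) each conjugate $c^*_{ij}(t)=\sup_\xi\{t\xi-c_{ij}(\xi)\}$ is finite on $R$;

(c) each $c_{ij}$ attains its minimum at $0$;

(d) there is $\beta>0$ such that, on every arc, $\xi-\xi'\le\beta(\eta-\eta')$ whenever $\xi'<\xi$, $\eta\in\partial c_{ij}(\xi)$, and $\eta'\in\partial c_{ij}(\xi')$;

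(e) (regular feasibility) some flow $f$ satisfies the constraints of (1) and has $\partial c_{ij}(f_{ij})\neq\emptyset$ on every arc.

The dual problem is to minimize, over price vectors $p\in R^n$, the convex functional

$$q(p)=\sum_{(i,j)\in A}c^*_{ij}(p_i-p_j)-\sum_{i\in N}b_ip_i.$$

We quote two facts of convex analysis, which also belong to the setting of [10].

- By (a) and (b), $c^*_{ij}$ is differentiable, and its derivative $g_{ij}(t)$ is the unique $\xi$ with $t\in\partial c_{ij}(\xi)$ (see [15, Theorems 23.5 and 26.3]).
- With (e) in addition, $q$ attains its minimum (see [16, pp. 329 and 360]). This is our only use of (e).

The first fact, with (c), (d), and the convexity of $c^*_{ij}$, gives

$$g_{ij}(0)=0,\qquad 0\le g_{ij}(t)-g_{ij}(t')\le\beta(t-t')\quad\text{for }t'\le t. \tag{2}$$

The $i$th partial derivative of $q$ is the flow imbalance at node $i$:

$$\nabla_iq(p)=\sum_{(i,j)\in A}g_{ij}(p_i-p_j)-\sum_{(m,i)\in A}g_{mi}(p_m-p_i)-b_i. \tag{3}$$

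When (3) is summed over $i$, each arc appears once with each sign. Hence

$$\sum_{i\in N}\nabla_iq(p)=0,\quad\forall p\in R^n. \tag{4}$$

Inequalities and limits of vectors are taken componentwise, and $e=(1,\dots,1)$. We set

$$P^*=\{p\in R^n:\nabla q(p)=0,\ p_d=0\},\qquad I=\{p\in P^*:p\ge0\}.$$

Thus $P^*$ consists of the minimizers of $q$ with $p_d=0$. It is nonempty, since adding a multiple of $e$ to $p$ does not change $q(p)$.

**THEOREM 2.1.** Under the assumptions of this section, $I$ is nonempty.

*Proof.* Take $p\in P^*$ and put $r_i=\max\{p_i,0\}$. Then $r_i-r_j$ lies between $0$ and $p_i-p_j$. The convex function $c^*_{ij}$ is minimized at $0$ by (2), so $c^*_{ij}(r_i-r_j)\le c^*_{ij}(p_i-p_j)$. Also $b_ir_i\ge b_ip_i$ for $i\neq d$, and $r_d=p_d=0$. Hence $q(r)\le q(p)$, and $r\in I$.

Q.E.D.

Let $a_i$ be the number of arcs incident to node $i$, and put

$$\alpha=\beta\max_{i\in N}a_i,\qquad H(p)=p-\frac1\alpha\nabla q(p).$$

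The mapping $H$ is continuous by (2), and it fixes every minimizer of $q$.

**THEOREM 2.2.** Under the assumptions of this section, $H$ is isotone: $p'\le p$ implies $H(p')\le H(p)$.

*Proof.* Fix $i\in N$ and put $\delta=p_i-p'_i\ge0$. For all $j$ and $m$,

$$p_i-p_j\le p'_i-p'_j+\delta,\qquad p_m-p_i\ge p'_m-p'_i-\delta.$$

By (2), in passing from $p'$ to $p$, the contribution of each incident arc to (3) increases by at most $\beta\delta$ (a loop contributes nothing). Thus $\nabla_iq(p)-\nabla_iq(p')\le\alpha\delta$, that is, $H_i(p')\le H_i(p)$.

Q.E.D.

## 3. CONVERGENCE OF GRADIENT AND ASYNCHRONOUS GRADIENT ALGORITHMS

The gradient mapping $F$ of [10] leaves the price of the destination unchanged: $F_i=H_i$ for $i\ne d$, and $F_d(p)=p_d$. An *asynchronous gradient algorithm* is a sequence $\{p(k)\}$ such that, for each $i\in N$,

$$p_i(k+1)=\begin{cases}F_i\big(p_1(\tau^i_1(k)),\dots,p_n(\tau^i_n(k))\big),&k\in T^i,\\ p_i(k),&k\notin T^i.\end{cases} \tag{5}$$

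Here each $T^i\subset\{0,1,\dots\}$ is infinite. The integers $\tau^i_j(k)$ satisfy $0\le\tau^i_j(k)\le k$ and tend to infinity as $k\to\infty$ in $T^i$. The following is [10, Theorem 3.2], together with the existence of the limit named there.

**THEOREM 3.1.** Under the assumptions of Section 2, $I$ has a least element $p^*$, and every asynchronous gradient algorithm with $0\le p(0)\le p^*$ converges to $p^*$.

*Proof.* Consider any algorithm (5) such that $0\le p(0)\le r$ for all $r\in I$. Since $I$ is nonempty, $p_d(0)=0$, and so $p_d(k)=0$ for all $k$. If $r\in I$, $0\le x\le r$, and $i\ne d$, then Theorem 2.2 gives

$$0\le b_i/\alpha=H_i(0)\le H_i(x)\le H_i(r)=r_i.$$

An update reads only components of current or earlier iterates, so by induction

$$0\le p(k)\le r,\quad\forall k,\ \forall r\in I. \tag{6}$$

Put $\ell=\liminf_{k\to\infty}p(k)$. Then $\ell_d=0$, and $0\le\ell\le r$ for all $r\in I$. We show that $\ell\in I$.

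Let $i\ne d$ and $\varepsilon>0$. Since $\tau^i_j(k)\to\infty$, every sufficiently late update of $p_i$ reads a vector $\ge\ell-\varepsilon e$, and so writes a value $\ge H_i(\ell-\varepsilon e)$. As $T^i$ is infinite, $p_i(k)\ge H_i(\ell-\varepsilon e)$ for all large $k$. Taking the lower limit and letting $\varepsilon\to0$, we obtain

$$H_i(\ell)\le\ell_i,\quad\forall i\ne d. \tag{7}$$

The same inequality holds at the destination: for any $r\in I$, Theorem 2.2 gives $H_d(\ell)\le H_d(r)=0=\ell_d$. Thus $H(\ell)\le\ell$, which means $\nabla q(\ell)\ge0$. By (4), $\nabla q(\ell)=0$. Hence $\ell$ belongs to $I$, and is its least element.

We may now take $r=\ell$ in (6). The sequence never exceeds its lower limit, so it converges to $\ell$.

Any algorithm started at $0$ is of the kind considered, so the least element $p^*$ exists. The condition imposed on $p(0)$ then reads $0\le p(0)\le p^*$.

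Q.E.D.

The synchronous iteration $p(k+1)=F(p(k))$ is a particular case of (5). From $p(0)=0$ it is nondecreasing, because $F(0)\ge0$ and $F$ is isotone. Thus [10, Theorem 3.1] is a consequence of the asynchronous result.

The scaled algorithms at the end of [10, Section 3] are covered too. Suppose that each $g_{ij}$ has Lipschitz constant $\beta_{ij}$. In $H_i$, replace $\alpha$ by any $\alpha_i>0$ which is at least the sum of these constants over the arcs incident to $i$. The proofs of Theorems 2.2 and 3.1 apply with only this change of constants.

The same argument also gives information on other starting points. The next result is not needed for Theorem 3.1.

**THEOREM 3.2.** Under the assumptions of Section 2, consider any asynchronous gradient algorithm with $p_d(0)=0$. Then $\ell=\liminf p(k)$ and $u=\limsup p(k)$ both belong to $P^*$. In particular, if $P^*$ has a single element, the algorithm converges to it.

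*Proof.* Take $r\in P^*$ and $M\geq 0$ with $r-Me\le p(0)\le r+Me$. Both bounds are fixed by $H$, so they hold for all $p(k)$, as in (6). Hence $\ell$ and $u$ are finite, and $\ell_d=u_d=0$. The argument for (7), and the same argument with the inequalities reversed, give

$$\nabla_iq(\ell)\ge0\ge\nabla_iq(u),\quad\forall i\ne d. \tag{8}$$

Moreover $H_d(\ell)\le H_d(u)$, that is, $\nabla_dq(\ell)\ge\nabla_dq(u)$. Thus $\nabla q(\ell)\ge\nabla q(u)$, and (4) forces equality. The components $i\ne d$ of this common gradient vanish by (8), and the remaining one vanishes by (4).

Q.E.D.

For relaxation methods, convergence when the reduced dual solution is unique goes back to [4].

## 4. CONCLUSIONS

We have proved the convergence theorem of [10] with its original hypotheses, stepsize, starting points, and model of delays. The simplification comes from keeping the imbalance at the destination in the analysis, although the algorithm never uses it. Once this component is included, the imbalances add up to zero, and a one-sided estimate at the lower limit is enough for optimality. That lower limit is then also an upper bound for the iterates, which gives convergence.
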